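\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\diam}{diam}
\newcommand{\one}{\mathbf 1}
\newcommand{\e}{\mathbf e}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}

\title{The Least Fragile Last Layer under Class Imbalance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Deep classifiers trained with weight decay can merge their rare classes, a failure known as minority collapse. Fragility Index (FI) training regularizes a different quantity, the diameter of the class weight vectors. We ask which geometry it selects when free features are learned together with a last layer that has an intercept. For features of bounded diameter, weights and features form aligned regular simplices for every class distribution. Under the standard quadratic penalty on features, the weights of $C$ classes still form an exact regular simplex whenever no class has frequency above $1/\sqrt C$, however rare the others are. This threshold is sharp up to a factor of 6. We also determine the geometry for two class sizes, the usual setting for minority collapse. Every minority class stays at full distance from all other classes. Only the majority classes can contract, and by less than a factor of $\sqrt2$, which is sharp. Contraction is impossible with at most 10{,}000 minority classes and possible with 62{,}000. None of these results uses reweighting or a prescribed classifier.
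\end{abstract}

\section{Introduction}

In diagnosis and risk screening, the classes that matter most are often the rarest. Standard deep learning treats them poorly. On balanced data, the class weight vectors of a trained network approach a regular simplex, as part of \emph{neural collapse} (Papyan et al.\ 2020). On imbalanced data the simplex is distorted, and beyond a threshold the rare classes receive identical weights and features (Fang et al.\ 2021, Hong and Ling 2024). No recalibration can then tell them apart.

Cui et al.\ (2025) evaluate classifiers by the Fragility Index (FI), and train them by minimizing sensitivity to distribution shift subject to a loss target. For cross-entropy and Wasserstein shifts, this sensitivity is the largest distance between two class weight vectors. Their metric gives every class pair the same weight so that minority risks stay visible. Their training problem has no such provision: the loss is an ordinary sample average, and the regularizer only pulls weight vectors together. They apply it to the last layer of a deep network, but their theory takes the features as given.

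This raises a question. \emph{What does FI-based training do to rare classes when the features are learned as well?} One might expect it to worsen minority collapse. The following example shows otherwise.

\begin{example}
Take four classes with frequencies $(0.49,0.49,0.01,0.01)$, and treat the features as free variables with quadratic penalty $\lambda$. Table~\ref{tab:ex} compares three last layers. The FI-based layer with an intercept separates the two rare classes exactly as widely as the two common ones. It continues to do so as their frequency tends to zero.
\end{example}

\begin{table}[htbp]
\centering\small
\begin{tabular}{lll}
\hline
Last layer & Optimal weight vectors & Source\\
\hline
Weight decay $\xi$ & rare classes coincide once $\lambda\xi>0.01$ & Hong and Ling (2024)\\
FI, no intercept & never a regular simplex & Proposition~\ref{prop:design}\\
FI, with intercept & regular simplex at every loss target & Theorem~\ref{thm:flat}\\
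\hline
\end{tabular}
\caption{Three last layers for the data of Example 1.}\label{tab:ex}
\end{table}

The reason is that weight decay charges for every pairwise distance, and a rare pair cannot repay the charge. A diameter constraint charges nothing until the largest distance is reached. Separating one pair can still hurt the remaining classes, however, so the simplex is not automatic. Our main task is to decide when the benefit outweighs this side effect.

\subsection{Contributions}

\begin{itemize}
\item \emph{Neural collapse for every class distribution}: For features of bounded diameter, we find the minimal fragility and all optimal solutions (Theorem~\ref{thm:diam}).
\item \emph{A square-root threshold}: Under the quadratic feature penalty, the weights form a regular simplex at every target if the largest class frequency is at most $1/\sqrt C$ (Theorem~\ref{thm:flat}). There is no condition on the other frequencies. The bound cannot be raised to $6/\sqrt C$ (Theorem~\ref{thm:sharp}).
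\item \emph{Majority contraction in place of minority collapse}: For two class sizes and any $C$, only distances between majority classes can shrink. We give the sharp limit on this contraction, and locate the number of classes at which it first appears within a factor of about six (Theorems~\ref{thm:two} and~\ref{thm:sharp}).
\item \emph{Implications for implementation}: The simplex comes with a feature separation that does not depend on class frequencies. Removing the intercept or adding weight decay to the last layer can destroy it (Propositions~\ref{prop:sep} and~\ref{prop:design}).
\end{itemize}

\subsection{Notations}

We write $[C]=\{1,\dots,C\}$, $\e_c$ for a coordinate vector, $\one_{\mathcal S}$ for the indicator vector of a set, and $(\cdot)_+$ for the positive part. Vector norms are Euclidean, and $H$ is entropy in nats. The Lambert function $W$ is defined on $[0,\infty)$ by $W(x)e^{W(x)}=x$. A matrix $B$ with columns $\beta_1,\dots,\beta_C$ has $\diam(B)=\max_{i,j}\|\beta_i-\beta_j\|$. It is a \emph{regular simplex of edge $k$} if all these distances, for $i\ne j$, equal $k>0$.

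\section{Related Literature}

\subsection{Robust Satisficing and Regularization}

FI-based training is an instance of robust satisficing (Long et al.\ 2023). Its reformulation rests on the link between Wasserstein robustness and Lipschitz regularization (Shafieezadeh-Abadeh et al.\ 2019). Hao et al.\ (2024) reach the same diameter by maximizing the smallest pairwise margin of a multi-class support vector machine, and use a smoothed version in deep networks. These papers do not characterize the solution when the features are optimized too.

\subsection{Neural Collapse under Class Imbalance}

We use the unconstrained features model of Mixon et al.\ (2022) and Fang et al.\ (2021). The latter discovered minority collapse and introduced convex relaxations in Gram matrices to study it. The closest work is Hong and Ling (2024). For two class sizes and weight decay $\xi$, they prove that minority classes of frequency $q$ merge when $q<\lambda\xi$, in our normalization. Even vanishing weight decay does not restore the simplex (Thrampoulidis et al.\ 2022). Nonnegative features give orthogonal class means, whose lengths under cross-entropy depend on class size (Dang et al.\ 2024).

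Known ways to restore symmetry fix the classifier (Yang et al.\ 2022), penalize its distance from a simplex (Xian et al.\ 2026), use class counts in the loss (Behnia et al.\ 2023, Li et al.\ 2026), or replace cross-entropy by a contrastive loss (Kini et al.\ 2024). We keep the unweighted cross-entropy and a learned classifier, and our regularizer never rewards separation.

\section{FI-Based Training with Learned Features}

\subsection{Setup}

There are $N$ samples with labels $y_n\in[C]$, where $C\ge2$. Class $c$ has frequency $q_c>0$, and the extreme frequencies are $q_{\min}$ and $q_{\max}$. The features $x_n\in\mathbb R^M$, with $M\ge C-1$, are decision variables. Given weights $B$ and an intercept $b\in\mathbb R^C$, the empirical loss is
\[
\hat L=\frac1N\sum_n\ell(B^Tx_n+b,y_n),\qquad \ell(z,c)=\ln\sum_le^{z_l}-z_c .
\]
FI-based training seeks the least $k$ such that the expected loss under any distribution is at most $\tau$ plus $k$ times its 1-Wasserstein distance from the sample. Take the Euclidean cost on features and hold labels fixed. This requirement is then equivalent to $\hat L\le\tau$ and $\diam(B)\le k$ (Cui et al.\ 2025, Lemma 4 and Theorem 4). The intercept does not affect this equivalence, because $\diam(B)$ remains the Lipschitz constant of the loss in $x$.

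Enlarging the features and shrinking $B$ would drive $k$ to zero, so the feature scale must be controlled. We consider a bounded representation and the standard quadratic penalty:
\begin{align}
&\min\Bigl\{k \Bigm| \hat L\le\tau,\ \ \diam(B)\le k,\ \ \|x_n-x_{n'}\|\le\Delta\ \ \forall n,n'\Bigr\},\label{eq:PD}\\
&\min\Bigl\{k \Bigm| \hat L+\frac{\lambda}{2N}\sum_n\|x_n\|^2\le\tau,\ \ \diam(B)\le k\Bigr\}.\label{eq:PL}
\end{align}
Throughout, $\Delta,\lambda>0$ and $0<\tau<H(q)$. Larger targets are met by the intercept alone.

\begin{remark}[Scope]
If labels can be moved at cost $\gamma$, the feasible sets shrink. They still contain the solutions found below once $k\gamma$ exceeds the range of their logits, so the results hold for all large $\gamma$. The results also cover the objective with a penalty proportional to $\diam(B)$, of which the deep-learning regularizer of Cui et al.\ (2025) is a smoothing. Indeed, any minimizer of that objective is optimal for its own diameter.
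\end{remark}

\subsection{Bounded Representations}

The function $L(\kappa)=\min_b\sum_cq_c\,\ell(b+\kappa\e_c,c)$ decreases continuously and strictly from $H(q)$ to $0$ on $[0,\infty)$.

\begin{theorem}\label{thm:diam}
For every $C$, $q$ and $\tau$, Problem \eqref{eq:PD} has optimal value $k=2L^{-1}(\tau)/\Delta$. In every optimal solution, $B$ is a regular simplex of edge $k$, and $x_n=x_0+(\Delta/k)\beta_{y_n}$ for a common vector $x_0$.
\end{theorem}

Here the intercept absorbs the whole imbalance. Problem \eqref{eq:PL} is harder, because the quadratic penalty lets each class choose its own feature length.

\section{Geometry under the Quadratic Feature Penalty}

\subsection{An Optimality Certificate}

Fix $B$ and minimize the penalized loss in \eqref{eq:PL} over features and intercept. We call the result the \emph{fit} of $B$. This problem is convex. All samples of class $c$ share one feature $x_c$ and a uniquely determined prediction $p_c=\mathrm{softmax}(B^Tx_c+b)$. With residuals $v_c=\e_c-p_c$, the fit is characterized by
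\begin{equation}\label{eq:fit}
\lambda x_c=Bv_c,\qquad \sum_cq_cv_c=0 .
\end{equation}
For $i\ne j$, define the \emph{pair weight}
\[
\nu_{ij}=-\sum_cq_cv_{ci}v_{cj}
=q_i(1-p_{ii})p_{ij}+q_j(1-p_{jj})p_{ji}-\sum_{c\ne i,j}q_cp_{ci}p_{cj}.
\]
The first two terms measure what classes $i$ and $j$ gain from moving apart. The sum measures the cost to the other classes. Let $\Phi(k)$ be the least penalized loss subject to $\diam(B)\le k$.

\begin{lemma}\label{lem:cert}
\begin{enumerate}[(a)]
\item $\Phi(k)$ is attained, and decreases continuously and strictly from $H(q)$ to $0$. Hence the solutions of \eqref{eq:PL} are the minimizers for $k=\Phi^{-1}(\tau)$.
\item Suppose $\diam(B)\le k$, all $\nu_{ij}\ge0$, and $\nu_{ij}=0$ whenever $\|\beta_i-\beta_j\|<k$. Then $B$ attains $\Phi(k)$, and every minimizer has the same pairwise distances.
\item If a regular simplex attains $\Phi(k)$, then all its pair weights are nonnegative.
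\end{enumerate}
\end{lemma}

The pair weights play the role of stresses in rigidity theory (Connelly 1982) and of the dual Laplacian in maximum variance unfolding (Sun et al.\ 2006). The difficulty lies in determining their signs. From now on,
\[
k=\Phi^{-1}(\tau),\qquad s=k^2/(2\lambda).
\]
As $\tau$ decreases from $H(q)$ to $0$, the parameter $s$ increases through $(0,\infty)$.

\subsection{Arbitrary Class Frequencies}

\begin{theorem}\label{thm:flat}
In every optimal solution of \eqref{eq:PL}, $B$ is a regular simplex of edge $k$ if either
\begin{enumerate}[(a)]
\item $q_{\max}\le1/\sqrt C$, or
\item $W(s)>(2/q_{\min})\ln(1/q_{\min})$.
\end{enumerate}
\end{theorem}

Condition (a) involves neither the target, nor $\lambda$, nor the sizes of the rare classes. For example, ImageNet-LT has 1{,}000 classes and about 115{,}800 images, with 5 to 1{,}280 per class (Liu et al.\ 2019). It satisfies the condition, with $q_{\max}\sqrt C\approx0.35$. Condition (b) shows that every class distribution yields the exact simplex once the target is small enough. In both cases, a simplex head with a learned scale and intercept is exactly the least fragile one.

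\subsection{Two Class Sizes}

Suppose there are $K\ge1$ majority classes of frequency $q_A$ and $m\ge1$ minority classes of frequency $q_B<q_A$. The majority may now be arbitrarily dominant.

\begin{theorem}\label{thm:two}
For every target there is $g\in[0,1/2)$ such that every optimal solution of \eqref{eq:PL} satisfies, for $i\ne j$,
\[
\|\beta_i-\beta_j\|=
\begin{cases}
k\sqrt{1-g}&\text{if $i$ and $j$ are both majority classes},\\
k&\text{otherwise}.
\end{cases}
\]
If $m\le10{,}000$, then $g=0$.
\end{theorem}

Thus minority collapse never occurs in this setting. When the simplex gives way, it is the common classes that move closer, because they are the main source of confusion for a very long tail. This does happen.

\begin{theorem}\label{thm:sharp}
Let $K=2$.
\begin{enumerate}[(a)]
\item For every $m\ge62{,}000$, there are frequencies and a target for which $g>0$.
\item For all sufficiently large $m$, they can be chosen with $q_{\max}\le6/\sqrt C$.
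\item The supremum of $g$ over $m$, frequencies and targets is $1/2$.
\end{enumerate}
\end{theorem}

\subsection{Implications for Ranking and Implementation}

\begin{proposition}\label{prop:sep}
In the fit of a regular simplex of edge $k$, all $i\ne j$ satisfy $\|x_i-x_j\|\ge2W(s)/k$ and $p_{ji}<p_{ii}$. Both conclusions also hold for any two minority classes in Theorem~\ref{thm:two}.
\end{proposition}

The difference $p_{ji}-p_{ii}$ is the pairwise ranking error of Cui et al.\ (2025). It is therefore negative on every training pair, and the KL-based pairwise FI is zero at some negative ranking target. Under minority collapse the ranking error is zero, and FI is infinite at every negative target.

\begin{proposition}\label{prop:design}
\begin{enumerate}[(a)]
\item Fix $b=0$ and $k>0$. A regular simplex of edge $k$ minimizes the penalized loss subject to $\diam(B)\le k$ if and only if $q_i+q_j\ge1/C$ for all $i\ne j$.
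\item Keep the intercept and add $\frac\xi2\|B\|_F^2$ to the loss. If $q_i+q_j<\lambda\xi/C$ for some $i\ne j$, then no regular simplex is optimal.
\end{enumerate}
\end{proposition}

This suggests keeping an unpenalized intercept and exempting the last layer from weight decay. The experiments of Cui et al.\ (2025) apply weight decay to all parameters.

\section{Conclusion}

FI-based training was designed for distribution shift, but it also protects rare classes when the features are learned. It yields a regular simplex for every class distribution if the representation has bounded diameter. Under the quadratic penalty it does so whenever $q_{\max}\le1/\sqrt C$, and with two class sizes it never shortens a distance that involves a minority class.

These results concern global optima with free features. They do not address training dynamics or test error. One case of \eqref{eq:PL} also remains open: three or more class sizes, with a dominant class, at a moderate target. There Lemma~\ref{lem:cert} decides whether the simplex is optimal, but we have not proved that classes stay distinct when it is not.

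\begin{thebibliography}{99}\small
\bibitem{a} Behnia T, Kini GR, Vakilian V, Thrampoulidis C (2023) On the implicit geometry of cross-entropy parameterizations for label-imbalanced data. arXiv:2303.07608.
\bibitem{b} Connelly R (1982) Rigidity and energy. \emph{Invent. Math.} 66:11--33.
\bibitem{c} Cui Z, Long DZ, Qi J, Yang C, Zhan R (2025) Fragility-aware classification for risk characterization and robust learning. arXiv:2502.13024.
\bibitem{d} Dang H, Tran T, Nguyen T, Ho N (2024) Neural collapse for cross-entropy class-imbalanced learning with unconstrained ReLU feature model. arXiv:2401.02058.
\bibitem{e} Fang C, He H, Long Q, Su WJ (2021) Exploring deep neural networks via layer-peeled model: Minority collapse in imbalanced training. \emph{PNAS} 118(43).
\bibitem{f} Hao Z, Nie F, Wang R (2024) Multi-class support vector machine with maximizing minimum margin. \emph{AAAI}. arXiv:2312.06578.
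\bibitem{g} Hong W, Ling S (2024) Neural collapse for unconstrained feature model under cross-entropy loss with imbalanced data. \emph{J. Mach. Learn. Res.} 25. arXiv:2309.09725.
\bibitem{h} Kini GR, Vakilian V, Behnia T, Gill J, Thrampoulidis C (2024) Symmetric neural-collapse representations with supervised contrastive loss: The impact of ReLU and batching. \emph{ICLR}.
\bibitem{i} Li Q, Xiao H, Shen L, Huang Y (2026) Neural collapse on imbalanced datasets and open-set scenario. arXiv:2611.07753.
\bibitem{j} Liu Z, Miao Z, Zhan X, Wang J, Gong B, Yu SX (2019) Large-scale long-tailed recognition in an open world. \emph{CVPR}.
\bibitem{k} Long DZ, Sim M, Zhou M (2023) Robust satisficing. \emph{Oper. Res.} 71(1):61--82.
\bibitem{l} Mixon DG, Parshall H, Pi J (2022) Neural collapse with unconstrained features. \emph{Sampl. Theory Signal Process. Data Anal.} 20.
\bibitem{m} Papyan V, Han XY, Donoho DL (2020) Prevalence of neural collapse during the terminal phase of deep learning training. \emph{PNAS} 117(40).
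\bibitem{n} Shafieezadeh-Abadeh S, Kuhn D, Mohajerin Esfahani P (2019) Regularization via mass transportation. \emph{J. Mach. Learn. Res.} 20.
\bibitem{o} Sun J, Boyd S, Xiao L, Diaconis P (2006) The fastest mixing Markov process on a graph and a connection to a maximum variance unfolding problem. \emph{SIAM Rev.} 48(4):681--699.
\bibitem{p} Thrampoulidis C, Kini GR, Vakilian V, Behnia T (2022) Imbalance trouble: Revisiting neural-collapse geometry. arXiv:2208.05512.
\bibitem{q} Xian G, Yang N, Yu PS (2026) Manifold-constrained adversarial training for long-tailed robustness via geometric alignment. arXiv:2605.02183.
\bibitem{r} Yang Y, Chen S, Li X, Xie L, Lin Z, Tao D (2022) Inducing neural collapse in imbalanced learning: Do we really need a learnable classifier at the end of deep neural network? arXiv:2203.09081.
\end{thebibliography}

\appendix
\numberwithin{equation}{section}
\section{Mathematical Proofs}

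\subsection{Proof of Theorem \ref{thm:diam}}

Let $\kappa=L^{-1}(\tau)$, let $b^*$ attain $L(\kappa)$, and put $z_c^*=b^*+\kappa\e_c$. Write $a_l=e^{b_l^*}$ and $Z_c=\sum_le^{z^*_{cl}}$. The residual $v_c=\e_c-\mathrm{softmax}(z_c^*)$ equals $Z_c^{-1}\sum_la_l(\e_c-\e_l)$. Optimality of $b^*$ gives $\sum_cq_cv_c=0$, which says that $q_c/Z_c=\vartheta a_c$ for a constant $\vartheta>0$. Hence, for any vectors $z_c$,
\[
\sum_cq_cv_c^Tz_c=\vartheta\sum_{i<j}a_ia_j(\e_i-\e_j)^T(z_i-z_j).
\]
Take a feasible solution with class means $\bar x_c$. The gradient of $\ell(\cdot,c)$ at $z_c^*$ is $-v_c$, so convexity gives
\[
\tau\ge\hat L\ge\tau+\vartheta\sum_{i<j}a_ia_j\bigl[2\kappa-(\beta_i-\beta_j)^T(\bar x_i-\bar x_j)\bigr].
\]
Each inner product is at most $k\Delta$, so $k\ge2\kappa/\Delta$. A centered regular simplex of this edge, with $x_n=(\Delta/k)\beta_{y_n}$ and intercept $b^*$, has logits $z_c^*$ up to constants. It therefore attains the bound.

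At equality, $(\beta_i-\beta_j)^T(x_n-x_{n'})=k\Delta$ whenever $y_n=i\ne j=y_{n'}$, since these terms are at most $k\Delta$ and have that average. By Cauchy--Schwarz, $\|\beta_i-\beta_j\|=k$ and $x_n-x_{n'}=(\Delta/k)(\beta_i-\beta_j)$. \qed

\subsection{Proof of Lemma \ref{lem:cert}}

For a probability vector $p$ and $v=\e_c-p$, the Gibbs inequality and completing the square give
\begin{equation}\label{eq:dual}
\ell(B^Tx+b,c)+\tfrac\lambda2\|x\|^2\ \ge\ H(p)-v^Tb-\|Bv\|^2/(2\lambda).
\end{equation}
Equality holds exactly when $p=\mathrm{softmax}(B^Tx+b)$ and $\lambda x=Bv$. These conditions can be met at the minimizing $x$. Put $D_{ij}=\|\beta_i-\beta_j\|^2$. Since $v\perp\one$, we have $\|Bv\|^2=-\sum_{i<j}v_iv_jD_{ij}$. The penalized loss, minimized over features, is thus
\[
J(D,b)=\sum_cq_c\max_p\Bigl\{H(p)-v^Tb+\frac1{2\lambda}\sum_{i<j}v_iv_jD_{ij}\Bigr\}.
\]
This function is jointly convex. For Euclidean $D$ each maximizer is unique, by strict concavity. Danskin's theorem then shows that $J$ is differentiable there, with
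\begin{equation}\label{eq:grad}
\partial J/\partial D_{ij}=-\nu_{ij}/(2\lambda).
\end{equation}

(a) The squared Euclidean distance matrices with entries at most $k^2$ form a compact convex set, and all are realized in $\mathbb R^M$. Since $\|Bv\|\le k$, we have $J\ge\sum_cq_c\ell(b,c)-k^2/(2\lambda)$. The right side is coercive in $b$ modulo constants. This gives attainment, and continuity at $\Phi(0)=H(q)$.

Moreover, $\Phi$ is positive, and convex as a function of $k^2$. It tends to zero, as a centered simplex with $x_c=k^{-3/2}\beta_c$ shows. Hence it is continuous and strictly decreasing.

(b) Apply \eqref{eq:dual} to any competitor $(B',b')$, using the predictions $p_c$ of $B$. By \eqref{eq:fit}, its penalized loss is at least
\[
\sum_cq_cH(p_c)-\frac1{2\lambda}\sum_{i<j}\nu_{ij}D'_{ij}\ \ge\ \sum_cq_cH(p_c)-\frac1{2\lambda}\sum_{i<j}\nu_{ij}D_{ij}.
\]
The right side is the value at $B$. Equality forces $B'^TB'v_c/\lambda+b'=\ln p_c$ modulo constants. Averaging over $q$ determines $b'$, and hence each $B'^TB'v_c$, modulo constants. The $v_c$ are the rows of $I-P$ for a positive stochastic matrix $P$, so they span $\one^\perp$. Therefore $D'$ is determined.

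(c) A regular simplex remains realizable when one edge is slightly shortened. Now use \eqref{eq:grad}. \qed

\subsection{Proof of Theorem \ref{thm:flat}}\label{app:flat}

Let $B$ be a regular simplex of edge $k$. By Lemma~\ref{lem:cert}(b), it suffices to show that its pair weights are positive.

\paragraph{Step 1: The fitted probabilities.}
By \eqref{eq:fit}, $\ln p_c=b+sv_c$ modulo constants. With $a_l=e^{b_l}$, there are thus $t_c>0$ such that
\[
sp_{cl}\,e^{sp_{cl}}=a_lt_c\quad(l\ne c),\qquad sp_{cc}\,e^{sp_{cc}}=a_ct_ce^s .
\]
For all $c$ and $l$, including $l=c$, set
\[
w_{cl}=W(a_lt_c),\qquad R_c=\sum_lw_{cl},\qquad \sigma_c=w_{cc}/R_c .
\]
Then $sp_{cl}=w_{cl}$ for $l\ne c$, and $sp_{cc}=s-R_c+w_{cc}$. Equivalently, $sv_c=R_c\e_c-(w_{cl})_l$. The equation for $p_{cc}$ and the second condition in \eqref{eq:fit} become
\begin{equation}\label{eq:sys}
s-R_c=w_{cc}(e^{R_c}-1),\qquad q_lR_l=\sum_cq_cw_{cl}.
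\end{equation}
Since $w_{cc}\le R_c$, the first equation gives $W(s)\le R_c<s$. The second gives
\begin{equation}\label{eq:nu}
\begin{aligned}
s^2\nu_{ij}&=\sum_cq_c\,(w_{ci}w_{ij}+w_{cj}w_{ji}-w_{ci}w_{cj})\\
&=w_{ij}w_{ji}-\sum_cq_c(w_{ci}-w_{ji})(w_{cj}-w_{ij}).
\end{aligned}
\end{equation}

Order the classes so that $t_1\le\dots\le t_C$. Then $R_c$ is nondecreasing in $c$, so $w_{cc}$ and $a_c$ are nonincreasing. We repeatedly use the following consequence of $d\ln W(x)/d\ln x=1/(1+W(x))$:
\begin{equation}\label{eq:growth}
\text{for $t'\ge t$, the ratio $W(at')/W(at)$ lies in $[1,t'/t]$ and is nonincreasing in $a$.}
\end{equation}

\paragraph{Step 2: Eliminating the frequencies.}
Fix $i<j$. We claim that $\nu_{ij}>0$ if some $\theta\in[0,1)$ satisfies
\begin{equation}\label{eq:suff}
\sum_{c\ge2}\sigma_c\,(t_c/t_1-1-\theta)_+<1-\theta .
\end{equation}
Put $\rho_c=t_c/t_i$, $\alpha_c=w_{ci}/w_{ii}$ and $T=\sum_{c\le i}q_c\alpha_c+\sum_{c>i}q_c\rho_c$. For $c\le i$ we have $\alpha_c\le1$. For $c>i$, \eqref{eq:growth} gives $1\le\alpha_c\le\rho_c$ and $w_{cj}/w_{ij}\le\rho_c$. Using $w_{ji}\ge w_{ii}$ in the first line of \eqref{eq:nu},
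\begin{align*}
\frac{s^2\nu_{ij}}{w_{ij}w_{ii}}
&\ge\sum_cq_c\Bigl[\alpha_c-\frac{w_{cj}}{w_{ij}}(\alpha_c-1)\Bigr]
\ \ge\ T-\sum_{c>i}q_c\alpha_c(\rho_c-1)\\
&\ge(1-\theta)T-\sum_{c>i}q_c\alpha_c(\rho_c-1-\theta)_+ .
\end{align*}
Now fix $c>i$. By \eqref{eq:growth}, $w_{lc}/w_{ic}$ is at most $\alpha_l$ for $l\le i$, and at most $\rho_l$ for $l>i$. So \eqref{eq:sys} gives $q_cR_c\le w_{ic}T$. Also $w_{ic}\alpha_c\le w_{cc}$, again by \eqref{eq:growth}. Hence $q_c\alpha_c\le\sigma_cT$. Since $\rho_c\le t_c/t_1$, the claim follows.

\paragraph{Step 3: Reduction to one variable.}
Assume (a). Write $n=\sqrt C$, $u=(1+\ln n)/n$, $R=R_1$ and $w=w_{11}$. By \eqref{eq:sys}, $q_1R\ge w$, so $\sigma_1=w/R\le1/n$.

Fix $c$, and put $A=w_{c1}/w\ge1$ and $G=R_c-R$. By \eqref{eq:growth}, $R_c\ge AR$. The first equation in \eqref{eq:sys} gives
\begin{equation}\label{eq:sigma}
\frac{\sigma_c}{\sigma_1}=\frac R{R_c}\cdot\frac{e^R-1}{e^{R_c}-1}\cdot\Bigl(1-\frac G{w(e^R-1)}\Bigr)
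\le\frac1A\exp\Bigl(-G-\frac{G}{we^R}\Bigr).
\end{equation}
Let $d=(A-1)(R+ne^{-R})/n$. Since $G\ge(A-1)R$ and $R\ge nw$,
\[
\sigma_c\le\frac{e^{-nd}}{nA},\qquad \frac{t_c}{t_1}=Ae^{w(A-1)}\le Ae^d .
\]
Also $A\le1+d/u$, because $R+ne^{-R}\ge1+\ln n$. Each summand of \eqref{eq:suff} is therefore at most $\bar\sigma(d)\,(\bar\rho(d)-1-\theta)_+$ for some $d\ge0$, where
\[
\bar\sigma(d)=\frac{e^{-nd}}{n(1+d/u)},\qquad \bar\rho(d)=(1+d/u)\,e^d .
\]

\paragraph{Step 4: The case $C\ge9$.}
Define $d_0$ by $\bar\rho(d_0)=2$. Set $y=u+d_0$ and $h=1+(n-1)y/(1+y)$. We first verify two inequalities.

\emph{(i) $h\ge2$.} This says $y\ge1/(n-2)$. Since $ye^y=2ue^u$, it is equivalent to
\[
2(n-2)u\ge\exp\bigl((1-(n-2)u)/(n-2)\bigr).
\]
For $n\ge3$ we have $(n-2)u\ge(1+\ln3)/3>0.69$, and $1.38>e^{0.31}$.

\emph{(ii) $\bar\sigma(d_0)\le n^{-2}$.} Since $\bar\sigma(d_0)=e^{-(n-1)d_0}/(2n)$, this says $d_0\ge d_1:=x/(n-1)$, where $x=\ln(n/2)>0$. It suffices that $1+d_1/u\le2(1-d_1)$, for then $\bar\rho(d_1)\le2$. With $c_0=1+\ln2$, this rearranges to
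\[
x(1+2c_0+2x)\le c_0(2e^x-1).
\]
Use $2e^x-1\ge1+2x+x^2+x^3/3$ and $c_0>3/2$. It remains to check that $(x-1)^2(x+1)+2-x\ge0$, which holds both for $x\le2$ and for $x>2$.

Take $\theta=1-2/h$, which lies in $[0,1)$ by (i). The function
\[
\ln(\bar\sigma\bar\rho^{\,h})=(h-1)\ln(1+d/u)-(n-h)d-\ln n
\]
is concave, and the choice of $h$ makes it stationary at $d_0$. By Bernoulli's inequality and (ii),
\[
\bar\sigma\,\frac{\bar\rho-1-\theta}{1-\theta}
=\bar\sigma\,\bigl[1+h(\bar\rho/2-1)\bigr]
\le\bar\sigma\,(\bar\rho/2)^h\le\bar\sigma(d_0)\le\frac1C .
\]
Summing $C-1$ such terms proves \eqref{eq:suff}.

\paragraph{Step 5: The case $C\le8$.}
Take $\theta=0$. Here $u>0.72$, so $\bar\rho\le e^{2.4d}$. With $x=e^{-2.4d}\in(0,1]$,
\[
\bar\sigma(\bar\rho-1)=\frac{e^{-(n-1)d}}n\Bigl(1-\frac1{\bar\rho}\Bigr)\le\frac{x^{(n-1)/2.4}(1-x)}n .
\]
For $5\le C\le8$, the last numerator is at most $x^{1/2}(1-x)<0.39$, and $(C-1)/n<2.5$. For $C\in\{3,4\}$, it is at most $x^{1/4}(1-x)<0.54$, and $(C-1)/n\le1.5$. For $C=2$, we have $(C-1)/n<1$. In each case \eqref{eq:suff} holds, which proves (a).

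\paragraph{Step 6: Condition (b).}
Let $G=R_C-R_1$. By \eqref{eq:sys}, $\sigma_C\ge q_C\ge q_{\min}$. Inequality \eqref{eq:sigma} does not use (a), and gives $\sigma_C\le e^{-G}$. Hence $G\le\ln(1/q_{\min})$.

For each $l$, the numbers $w_{cl}$ increase with $c$, by at most $G$ in total. Every entry therefore satisfies
\[
w_{cl}\ge w_{1C}\ge w_{CC}-G\ge q_{\min}W(s)-G>G .
\]
The second line of \eqref{eq:nu} now gives $s^2\nu_{ij}>G^2-G^2=0$. \qed

\subsection{Proof of Theorem \ref{thm:two}}\label{app:two}

\paragraph{Step 1: A two-parameter family.}
Let $\cA$ and $\cB$ be the two groups, of sizes $K$ and $m$. For $g_A,g_B\in[0,1]$, take $B$ congruent to points with Gram matrix $(k^2/2)E$. Here $E$ is block diagonal, with blocks $(1-g_A)I+g_A\one\one^T$ and $(1-g_B)I+g_B\one\one^T$. Squared distances are $k^2(1-g_A)$ within $\cA$, $k^2(1-g_B)$ within $\cB$, and $k^2$ across groups.

The fitted predictions are unique, hence symmetric within groups. A sample from $\cA$ gives probability $u_A$ to each other class of $\cA$, and $o_A$ to each class of $\cB$. Define $u_B$ and $o_B$ likewise, and put
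\[
\eta=Ku_A,\quad \epsilon=mo_A,\quad \zeta=mu_B,\quad \pi=Ko_B,\quad r_A=\eta+\epsilon,\quad r_B=\zeta+\pi .
\]
For $c\in\cA$ we have $v_c=r_A\e_c-u_A\one_{\cA}-o_A\one_{\cB}$, and symmetrically for $\cB$. Compare coordinates in $\ln p_c=b+sEv_c$, which holds modulo constants, and eliminate $b$. This gives
\begin{gather}
1-r_A=u_A\bigl(e^{s(1-g_A)r_A}-1\bigr),\qquad 1-r_B=u_B\bigl(e^{s(1-g_B)r_B}-1\bigr),\label{eq:own}\\
\ln\frac{\eta\zeta}{\epsilon\pi}=s\bigl[(g_A+g_B)(\epsilon+\pi)+(1-g_A)(o_B-u_A)+(1-g_B)(o_A-u_B)\bigr].\label{eq:cross}
\end{gather}
If a group is a singleton, fix its $g$ at $0$ and define its $u>0$ by \eqref{eq:own}. Then \eqref{eq:cross} is unchanged.

The condition $\sum_cq_cv_c=0$ reads $q_Ao_A=q_Bo_B$. The pair weights within $\cA$, within $\cB$ and across groups are
\[
\nu_A=\frac{q_A}K\bigl[\eta(\eta+2\epsilon)-\epsilon\pi\bigr],\quad
\nu_B=\frac{q_B}m\bigl[\zeta(\zeta+2\pi)-\epsilon\pi\bigr],\quad
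\nu_{AB}=\frac{q_A\epsilon^2}m+\frac{q_B\pi^2}K>0 .
\]

\paragraph{Step 2: Consequences of a nonpositive weight.}
This step does not use $q_A>q_B$, so it also applies with the groups exchanged. Suppose $\nu_A\le0$. Then $\pi>2\eta$, that is, $o_B>2u_A$. If also $\nu_B\le0$, then $o_A>2u_B$. The left side of \eqref{eq:cross} would be negative and the right side nonnegative. Hence $\nu_B>0$.

Suppose in addition that $g_B=0$, and write $g=g_A$. Then \eqref{eq:cross} reads
\[
\ln(u_B/o_A)+s(u_B-o_A)=\ln(o_B/u_A)+s\bigl[g(\epsilon+\pi)+(1-g)(o_B-u_A)\bigr]>0 .
\]
So $u_B>o_A$, that is, $\zeta>\epsilon$. It follows that $r_A<r_B<1$, and \eqref{eq:own} excludes $g=1$. By convexity of the exponential,
\[
(1-g)u_A\ge\frac{1-r_A}{e^{sr_A}-1}>\frac{1-r_B}{e^{sr_B}-1}=u_B .
\]
Thus $o_B>u_A>u_B>o_A$, which forces $q_A>q_B$.

We also obtain $(1-g)(o_B-u_A)>u_B$. The last two terms of \eqref{eq:cross} therefore have a positive sum, and
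\[
sg\,r_A\le sg(\epsilon+\pi)<\ln\frac{\eta\zeta}{\epsilon\pi}\le\ln\frac{\zeta}{\eta+2\epsilon}<\ln\frac1{r_A}.
\]
On the other hand, \eqref{eq:own} and $u_A\le r_A$ give $s(1-g)r_A\ge\ln(1/r_A)$. Hence $g<1/2$.

\paragraph{Step 3: Global optimality.}
Minimize $J$ over $b$ and the family of Step 1. By \eqref{eq:grad}, a group with $g>0$ has $\nu\le0$, and a nonsingleton group with $g<1$ has $\nu\ge0$.

If $\nu_B\le0$, Step 2 gives $\nu_A>0$, hence $g_A=0$, hence $q_B>q_A$. This is false, so $\nu_B>0$ and $g_B=0$. If $g_A>0$, then $\nu_A\le0$, so $g_A<1/2$ and therefore $\nu_A=0$. If $g_A=0$, then $\nu_A\ge0$ or $\cA$ contains no pair. In all cases Lemma~\ref{lem:cert}(b) applies, which proves the first assertion.

\paragraph{Step 4: Contraction requires $m>10{,}000$.}
Suppose the optimum has $g>0$. Then $K\ge2$, and the regular simplex has a negative pair weight. By Step 2 this weight is $\nu_A$, and $u_B<u_A$. At the simplex, set
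\[
w=su_A,\quad \alpha=o_B/u_A,\quad \mu=s\epsilon,\quad Y=s\zeta,\quad R=Kw+\mu,\quad R'=K\alpha w+Y .
\]
Equations \eqref{eq:own} and \eqref{eq:cross} become
\begin{equation}\label{eq:scaled}
s=R+w(e^R-1)=R'+\frac Ym(e^{R'}-1),\qquad
\ln\frac Y\mu+\frac{Y-\mu}m=\ln\alpha+w(\alpha-1).
\end{equation}
The condition $\nu_A<0$ becomes $\alpha>2+Kw/\mu=1+R/\mu$.

Let $z=Y/m<w$ and $G=R'-R$. By \eqref{eq:scaled}, $Y>\alpha\mu\,e^{w(\alpha-1)-z}>\alpha\mu$. Hence $G>(\alpha-1)R>R^2/\mu\ge\max\{R,8w\}$. Next,
\begin{equation}\label{eq:z}
0<z=\frac{w(e^R-1)-G}{e^{R+G}-1}\le e^{-G}\bigl(w-Ge^{-R}\bigr).
\end{equation}
Since $w-Ge^{-R}\le w^2e^R/(4G)$, we get $z\le w^2/(4R)$. Therefore
\[
Y>(R+\mu)\Bigl(1+\frac{wR}\mu-\frac{w^2}{4R}\Bigr)>R+\mu+2wR .
\]
It follows that $G=Kw(\alpha-1)+Y-\mu>R+2w(R+1)$.

By \eqref{eq:z}, $we^R>G$. This gives $R>\ln8>2$ and $w>Re^{-R}$, so $Y>R+2R^2e^{-R}>3$. The last inequality holds at $R=2$, and its left side is increasing for $R\ge2$.

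Substituting $w<(G-R)/(2R+2)$ into \eqref{eq:z} yields
\[
0<ze^G<aG-\frac R{2R+2},\qquad a=\frac1{2R+2}-e^{-R}.
\]
In particular $a>0$. We claim that $a\le1/12$ and $R/(2R+2)\ge4.75\,a$. With $f_c(R)=(c-R)e^R/(R+1)$, these say $f_5\le12$ and $f_{4.75}\le9.5$. On $R\ge2$, the function $f_c$ is maximized at the larger root of $R^2-(c-1)R+1=0$. The two maxima are below $11.2$ and $9.3$, which proves the claim.

Hence $z<(G-4.75)e^{-G}/12\le e^{-5.75}/12$, and $m=Y/z>36e^{5.75}>10{,}000$. \qed

\subsection{Proof of Theorem \ref{thm:sharp}}

Step 1 of Appendix~\ref{app:two} can be reversed. Given a positive solution of \eqref{eq:own} and \eqref{eq:cross}, define the frequencies by $q_Ao_A=q_Bo_B$. Then \eqref{eq:fit} holds for a suitable intercept, so the solution is the fit. The value of $s$ determines $k$ and the target. The optimal distances are unique, hence continuous in $q$, so the examples below persist for nearby rational frequencies.

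For (a) and (b), choose $w,\mu>0$ and set $R=2w+\mu$, $s=R+w(e^R-1)$ and $\alpha_0=2+2w/\mu$. For $\alpha\ge\alpha_0$, the last equation in \eqref{eq:scaled} defines a continuous increasing function $Y(\alpha)<\alpha\mu e^{w(\alpha-1)}$. Put $R'=2\alpha w+Y$ and
\[
F(\alpha)=R'+(Y/m)(e^{R'}-1).
\]
Then $F$ increases to infinity. If $F(\alpha_0)<s$, some $\alpha>\alpha_0$ solves \eqref{eq:scaled}. The simplex then has $\nu_A<0$. By Step 2 of Appendix~\ref{app:two}, $q_A>q_B$, and by Lemma~\ref{lem:cert}(c), the optimum has $g>0$.

(a) Take $w=0.15$ and $\mu=3.75$. Then $\alpha_0=2.08$ and $s>12.5$. At $\alpha_0$ we have $Y<7.8e^{0.162}<9.172$ and $R'<9.8$, with $e^{9.8}<18{,}034$. For $m\ge62{,}000$,
\[
F(\alpha_0)<9.8+9.172\cdot18{,}034/62{,}000<12.47<s .
\]

(b) Take $\mu=\frac12\ln(m/2.1)$ and $w=2\mu e^{-\mu}$, and let $m\to\infty$. Then $s=3\mu+o(1)$. At $\alpha_0$, both $Y$ and $R'$ are at most $2\mu+o(1)$. Hence $F(\alpha_0)\le(2+2/2.1+o(1))\mu<s$.

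At the root, $R'>Y>\alpha\mu$, as in Step 4 of Appendix~\ref{app:two}. So $F(\alpha)=s$ gives $e^{\alpha\mu}=O(m)$, and $\alpha\to2$. Finally,
\[
q_A=\frac{\alpha w}{2\alpha w+\mu}<2\alpha e^{-\mu}=(4+o(1))\sqrt{2.1/m}<6/\sqrt C .
\]

(c) Let $\epsilon\to0$ and $\Lambda=\ln(1/\epsilon)$. Take $g_B=0$, $\eta=\epsilon/\Lambda$ and $\pi=\eta(\eta+2\epsilon)/\epsilon$, so that $\nu_A=0$. The first equation in \eqref{eq:own} fixes
\[
s_1:=s(1-g)=r_A^{-1}\ln\bigl(1+2(1-r_A)/\eta\bigr)=(1+o(1))\Lambda/\epsilon .
\]
For $\zeta\in[1/4,1/2]$, set $u_B=(1-r_B)/(e^{sr_B}-1)$ and $o_A=u_B\epsilon/\zeta$. Then \eqref{eq:cross} becomes an equation in $s$:
\[
(s-s_1)(\epsilon+\pi)=\ln\frac{\zeta}{\eta+2\epsilon}-\frac{s_1(\pi-\eta)}2+su_B\Bigl(1-\frac\epsilon\zeta\Bigr).
\]
The right side is decreasing in $s$. It equals $\Lambda+O(1)$ uniformly, because $su_B\le1/r_B\le4$. So there is a unique root, continuous in $\zeta$, with $s=(2+o(1))\Lambda/\epsilon$.

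The number $m=\zeta/u_B$ satisfies $\ln m=sr_B+O(1)$. It therefore passes through an integer as $\zeta$ runs over $[1/4,1/2]$. For that $\zeta$, Step 2 of Appendix~\ref{app:two} gives $\nu_B>0$ and $q_A>q_B$. The configuration is optimal by Lemma~\ref{lem:cert}(b), and $g=1-s_1/s\to1/2$. \qed

\subsection{Proof of Proposition \ref{prop:sep}}

Use Step 1 of Appendix~\ref{app:flat}, which holds for all $q$. For $i<j$,
\[
(\beta_i-\beta_j)^T(x_i-x_j)=s(\e_i-\e_j)^T(v_i-v_j)=R_i+R_j+(w_{ji}-w_{ii})-(w_{jj}-w_{ij}).
\]
The derivative of $W(at)$ in $\ln t$ is $W/(1+W)$, which increases with $a$. Hence $w_{ji}-w_{ii}\ge w_{jj}-w_{ij}$. The displayed quantity is thus at least $2W(s)$, and Cauchy--Schwarz gives the distance bound.

For any $i\ne j$, we have $w_{ji}-w_{ii}\le(R_j-R_i)_+<s-R_i$. This says $p_{ji}<p_{ii}$.

For two minority classes in Theorem~\ref{thm:two}, $x_i-x_j=r_B(\beta_i-\beta_j)/\lambda$ has norm $2sr_B/k$. Equation \eqref{eq:own} and $u_B\le r_B$ give $sr_B\ge W(s)$. Also $p_{ii}-p_{ji}=1-r_B>0$. \qed

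\subsection{Proof of Proposition \ref{prop:design}}

(a) With $b=0$, the lower bound in the proof of Lemma~\ref{lem:cert}(b) and the derivative \eqref{eq:grad} still apply. So the simplex is optimal exactly when all $\nu_{ij}\ge0$. By symmetry, $v_c=\vartheta(\e_c-\one/C)$ for one constant $\vartheta>0$. Hence $\nu_{ij}=\vartheta^2(q_i+q_j-1/C)/C$.

(b) An optimal $B$ is centered, so the added penalty equals $\frac\xi{2C}\sum_{i<j}D_{ij}$. By \eqref{eq:grad}, shortening edge $ij$ of a regular simplex lowers the objective unless $\nu_{ij}\ge\lambda\xi/C$. But $\nu_{ij}\le q_i+q_j$. \qed

\end{document}
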